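# Smooth Mixing and the Failure of the Coarea Formula in Convex Multi-phase Image Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex relaxation of multi-phase segmentation over the simplex solves the original problem whenever its minimizer satisfies a generalized coarea formula. In this work, we ask what a minimizer looks like when no such formula holds. Call a point of approximate differentiability a *mixing point* if three or more phases are present there and their gradients are pairwise linearly independent. For bounded data, any number of phases and any dimension, we prove that the mixing points of a minimizer form an open set. On this set the minimizer is $C^{1,\alpha}$, and it is analytic if the data are. For three phases on a simply connected domain, we prove that a minimizer has a coarea formula if and only if this set is empty. In that setting the relaxation can fail only by smooth mixing, and never through a minimizer with finitely many values. The main tool is a regularity theorem for convex functionals of linear growth under the Legendre-Hadamard condition at a single matrix. It also applies to color total variation denoising.

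## 1 Introduction

The piecewise constant Mumford-Shah model divides an image into phases by balancing a data term against the length of the interfaces. For two phases, Chan et al. [11] showed that this non-convex problem is solved by thresholding a minimizer of a convex one. The reason is the coarea formula, which writes a relaxed labeling as an average of partitions with the same average energy.

For more phases, Zach et al. [22] and Lellmann et al. [16] let the labeling take values in a simplex. Chambolle et al. [10] gave a tighter relaxation and observed numerically that simplex relaxations blur triple junctions. Bae et al. [6] found sufficient conditions for exactness in terms of a dual solution. Lellmann et al. [17] proved an approximate coarea formula which loses a constant factor. These works certify exactness or bound the loss, but they do not describe a minimizer when exactness fails.

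Brown, Chan and Bresson [9] arrive at the relaxation of [22] by functional lifting, and their method succeeds if the minimizers satisfy a generalized coarea formula. They give a piecewise constant labeling which violates the formula. They also give numerical evidence for the formula on smooth profiles that depend on position through one scalar function. This raises a natural question: *what does a minimizer without a coarea formula look like?* We allow any averaging of partitions, so the question does not depend on a choice of rounding.

One might expect such a minimizer to be rough, or a patchwork of fractional constants. The goal of this paper is to show that the obstruction is instead a smooth one. We assume that the data are bounded.

- For any number of phases, the mixing points of a minimizer form an open set on which it is $C^{1,\alpha}$, and analytic where the data are. One mixing point rules out every coarea formula (Theorem 2).
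- For three phases on a simply connected domain, there is no other obstruction. A minimizer without mixing points is an explicit average of optimal partitions (Theorem 3).

Smoothness of this kind is unusual for a total variation model. The regularity theorem of Anzellotti and Giaquinta [5] for convex integrands of linear growth requires a positive definite Hessian, which a one-homogeneous integrand never has. The theorems of Gmeineder and Kristensen [14] and Irving et al. [15] require an integrand that is smooth and strongly quasiconvex everywhere, and ours is neither. We show that, for coercive convex integrands that are $C^3$ near the matrix in question, positive definiteness can be weakened to the Legendre-Hadamard condition (Theorem 1). For superlinear growth, local results in this spirit go back to Acerbi and Fusco [1], and Strong [21] has found a related regularizing effect of matrices of rank at least two.

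Section 2 contains the definitions. Section 3 proves regularity, and Section 4 treats three phases. In Section 5 we discuss the triple junction, vectorial total variation and the role of our assumptions. Section 6 concludes.

## 2 Segmentation problem and mixing points

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $g=(g_0,\dots,g_k)\in L^\infty(\Omega;\mathbb R^{k+1})$ and put $\Lambda=\|g\|_{L^\infty}$. For an image $I$, the Mumford-Shah model takes $g_i$ proportional to $|c_i-I|^2$. Let $\Delta$ be the probability simplex with vertices $e_0,\dots,e_k$, and let $H_s=\{y\in\mathbb R^{k+1}:\sum_iy_i=s\}$. The relaxed problem is

$$\min_{u\in BV(\Omega;\Delta)}\Big\{F(u):=J(u)+\int_\Omega g\cdot u\,dx\Big\},\qquad J(u):=\sum_{i=0}^k|Du_i|(\Omega).\tag{1}$$

A *partition* is a $BV$ function with values in $\{e_0,\dots,e_k\}$. It is *optimal* if it minimizes $F$ among partitions. The relaxation is *exact* if some partition solves (1).

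Following [9, 17], we say that $u$ *has a coarea formula* if there is a jointly measurable family of partitions $\chi^t$, indexed by a probability space, such that

$$u=\int\chi^t\,d\mathbb P(t),\qquad J(u)=\int J(\chi^t)\,d\mathbb P(t).\tag{2}$$

If $u$ solves (1) and satisfies (2), then almost every $\chi^t$ solves (1).

We use [3] for standard facts about $BV$. In particular, $u$ is approximately differentiable at almost every $x$. This means that $\int_{B_r(x)}|u-\ell|=o(r^{d+1})$ for an affine map $\ell$, whose gradient is denoted $\nabla u(x)$. Phase $i$ is *present* at $x$ if $\{u_i>0\}$ has positive upper density at $x$.

We call $x$ a *mixing point* if $u$ is approximately differentiable at $x$, at least three phases are present at $x$, and the gradients of all the present phases are pairwise linearly independent. The set of mixing points is denoted $M(u)$. When $k=2$, it is the set of approximate differentiability points at which $\nabla u$ has rank two.

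## 3 Regularity at mixing points

We first reduce (1) to an unconstrained problem. We then prove a quasiconvexity inequality for a general convex integrand, deduce a regularity theorem from it, and return to (1). The letter $C$ denotes constants that may change from line to line.

### 3.1 Removing the constraint and the absent phases

Let $u$ solve (1). We claim that

$$J(u)\le J(u+\varphi)+\Lambda\int_\Omega|\varphi|\,dx\qquad\text{for all }\varphi\in BV(\Omega;H_0).\tag{3}$$

Let $\pi:H_1\to\Delta$ be the Euclidean projection. It has the form $\pi(y)_i=(y_i-s)^+$ for a number $s=s(y)$. If $\mathcal I$ indexes the positive components of $\pi(y)$, then

$$\pi(y)_i=y_i+\frac1{|\mathcal I|}\sum_{j\notin\mathcal I}y_j\quad(i\in\mathcal I),\qquad\pi(y)_i=0\quad(i\notin\mathcal I).$$

Thus $\pi$ is given piecewise by finitely many nonnegative matrices with column sums one. For smooth $v$ with values in $H_1$, this gives $\sum_i|\nabla\pi(v)_i|\le\sum_i|\nabla v_i|$ a.e. Mollification and lower semicontinuity then give $J(\pi(v))\le J(v)$ for all $v\in BV(\Omega;H_1)$. Now (3) follows from $F(u)\le F(\pi(u+\varphi))$ and $|\pi(u+\varphi)-u|\le|\varphi|$.

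Next we show that *a phase which is not present at $x$ vanishes near $x$*. The argument adapts the infiltration lemma for minimal partitions [18, Ch. 30].

Fix $i$ and $s>0$, and let $w=\min(u_i,s)$. By the chain rule, $Dw=\vartheta Du_i$ with $0\le\vartheta\le1$. Define $m\in H_0$ by $m_i=-1$ and $m_j=1/k$ for $j\ne i$. We test (3) with $\varphi=\eta wm$, where $0\le\eta\le1$ is Lipschitz with compact support.

Let $Z_j$ be the density of $Du_j$ with respect to $|Du|$, and put $c=\eta\vartheta$. Apart from the term containing $\nabla\eta$, the perturbation replaces $Z_i$ by $(1-c)Z_i$ and each other $Z_j$ by $Z_j+cZ_i/k$. Since $\sum_{j\ne i}Z_j=-Z_i$, some $j\ne i$ satisfies $Z_j\cdot Z_i\le-|Z_i|^2/k$. The length of this $Z_j$ does not increase. The other $k-1$ lengths increase by at most $c|Z_i|/k$ each. Hence

$$\frac1k\int\eta\,d|Dw|\le2\int w\,(|\nabla\eta|+\Lambda\eta)\,dx.$$

Apply the Sobolev inequality to $\eta w$, divide by $s$, and let $s\to0$. Then let $\eta$ approach the indicator of $B_r(x)$. For $a(r)=|\{u_i>0\}\cap B_r(x)|$ we obtain

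$$a(r)^{1-1/d}\le C\big(a'(r)+\Lambda a(r)\big)\qquad\text{for a.e. small }r.$$

For small $r$ the last term can be absorbed on the left. If $a(r)>0$ for all $r>0$, integration gives $a(r)\ge r^d/C$, so phase $i$ is present at $x$. This proves the assertion.

### 3.2 A quasiconvexity inequality

Consider $f:\mathbb R^{N\times d}\to\mathbb R$ and a matrix $A_0$ with the following properties.

**(H1)** $f$ is convex and $c_1|Z|-c_2\le f(Z)\le c_2(1+|Z|)$ for some $c_1,c_2>0$.

**(H2)** $f$ is $C^3$ near $A_0$, and $D^2f(A_0)[b\otimes\xi,b\otimes\xi]>0$ for all nonzero $b\in\mathbb R^N$ and $\xi\in\mathbb R^d$.

For $A$ near $A_0$, put

$$e_A(Z)=f(A+Z)-f(A)-Df(A)\cdot Z,\qquad V(Z)=\sqrt{1+|Z|^2}-1.$$

The function $V$ is comparable to $\min(|Z|,|Z|^2)$. It satisfies $V(Z)\le|Z|^p$ for $1\le p\le2$, and $V(Z+Z')\le2V(Z)+2V(Z')$. Since $f$ is Lipschitz, $0\le e_A\le CV$. As usual, a convex function acts on the singular part of a measure through its recession function.

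The function $e_A$ may vanish on a whole ray. Nevertheless, we will find $\delta>0$ such that

$$\int V(D\varphi)\le C\int e_A(D\varphi)\tag{4}$$

for all $|A-A_0|\le\delta$ and all compactly supported $\varphi\in BV(\mathbb R^d;\mathbb R^N)$. Mollification does not increase the right side, and the left side is lower semicontinuous. We may therefore assume that $\varphi$ is smooth. Write $X=\int V(\nabla\varphi)$ and $E=\int e_A(\nabla\varphi)$.

Let $P$ be the positive semidefinite square root of $D^2f(A_0)$. Given $\varepsilon\in(0,1)$, choose $\delta\le1$ so that $f$ is $C^3$ and $\|D^2f-P^2\|\le\varepsilon^2$ within distance $3\delta$ of $A_0$. Until $\varepsilon$ is fixed, constants do not depend on $\varepsilon$ or $\delta$. We have

$$|PZ|^2\le2\max(1,|Z|/\delta)\,e_A(Z)+\varepsilon^2|Z|^2.$$

For $|Z|\le\delta$ this is Taylor's formula. For $|Z|>\delta$ it follows from that case and the convexity inequality $e_A(\delta Z/|Z|)\le\delta e_A(Z)/|Z|$. In particular, $|PZ|\le e_A(Z)/(2\varepsilon\delta)+2\varepsilon|Z|$ when $|Z|>1$.

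Let $G_1$ and $G_2$ be the restrictions of $P\nabla\varphi$ to $\{|\nabla\varphi|\le1\}$ and $\{|\nabla\varphi|>1\}$, respectively. The preceding bounds give

$$Y:=\|G_1\|_{L^2}^2+\|G_2\|_{L^1}\le\frac{C}{\varepsilon\delta}E+C\varepsilon X.\tag{5}$$

By (H2), the map $P_\xi b=P(b\otimes\xi)$ is injective for $\xi\ne0$. Thus $\nabla\varphi=T(P\nabla\varphi)$, where $T$ is the Fourier multiplier with symbol

$$Z\mapsto\big((P_\xi^*P_\xi)^{-1}P_\xi^*Z\big)\otimes\xi.$$

This symbol is smooth away from the origin and homogeneous of degree zero. Hence $T$ is bounded on $L^2$, and it has the following property [20, Chs. II, III]. If $\beta\in L^2$ has mean zero and is supported in a cube $Q$, then

$$\int_{\mathbb R^d\setminus Q^*}|T\beta|\le C\|\beta\|_{L^1},$$

where $Q^*$ is a fixed dilate of $Q$. In that case $T\beta\in L^1$. Its Fourier transform tends to zero at the origin, so $\int T\beta=0$.

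Take the Calderón-Zygmund decomposition $G_2=G_3+\sum_Q\beta_Q$ at height one. The series converges in $L^2$, and

$$\|G_3\|_{L^2}^2+\sum_Q\|\beta_Q\|_{L^1}+\sum_Q|Q|\le CY.$$

Let $O=\bigcup Q^*$ and $\Phi=T(G_1+G_3)$. Then $\nabla\varphi=\Phi+\sum_QT\beta_Q$ and $|O|+\|\Phi\|_{L^2}^2\le CY$. Outside $O$,

$$\int_{\mathbb R^d\setminus O}V(\nabla\varphi)\le2\|\Phi\|_{L^2}^2+2\sum_Q\int_{\mathbb R^d\setminus O}|T\beta_Q|\le CY.$$

On $O$, the operator $T$ gives no $L^1$ bound. It does control the mean, because $\int T\beta_Q=0$:

$$\Big|\int_O\nabla\varphi\Big|\le|O|^{1/2}\|\Phi\|_{L^2}+\sum_Q\int_{\mathbb R^d\setminus O}|T\beta_Q|\le CY.$$

This is enough. By (H1), $c_1|Z|\le e_A(Z)+Df(A)\cdot Z+C$, and integration over $O$ yields $\int_O|\nabla\varphi|\le C(E+Y)$. Altogether $X\le C(E+Y)$. Inserting (5) and fixing $\varepsilon$ small proves (4).

### 3.3 Decay of the excess

We call $u\in BV(U;\mathbb R^N)$ a *$\Lambda$-minimizer* of $f$ in an open set $U$ if

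$$\int_Bf(Du)\le\int_Bf(Du+D\varphi)+\Lambda\int_B|\varphi|\,dx$$

for every ball $B\Subset U$ and every $\varphi\in BV$ with compact support in $B$. With (4) available, we can follow the scheme of Evans [12]. As in [14], we linearize in a space weaker than the energy space. Decrease $\delta$ so that the inequality in (H2) holds uniformly for $|A-A_0|\le\delta$, and define

$$X(x,r,A)=r^{-d}\int_{B_r(x)}V(Du-A).$$

*Caccioppoli inequality.* Let $\ell$ be affine with gradient $A$, where $|A-A_0|\le\delta$. If $B_r(x)\Subset U$ and $\lambda:=\Lambda r\le1$, we claim that

$$X(x,r/2,A)\le Cr^{-d}\int_{B_r(x)}V\Big(\frac{u-\ell}r\Big)+C\lambda^2.\tag{6}$$

Replacing $u$ by $u(x+r\,\cdot)/r$, we may work with a $\lambda$-minimizer near $\overline{B_1}$. Put $w=u-\ell$. For $1/2\le s<t<1$, take a cutoff $\eta$ supported in $B_t$, equal to one on $B_s$, with $|\nabla\eta|\le2/(t-s)$. Inequality (4) and minimality give, respectively,

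$$\int_{B_s}V(Dw)\le C\int_{B_s}e_A(Dw)+C\int_{B_t\setminus B_s}V(D(\eta w)),$$

$$\int_{B_t}e_A(Dw)\le C\int_{B_t\setminus B_s}V\big(D((1-\eta)w)\big)+\lambda\int_{B_1}|w|.$$

Since $\lambda|w|\le C(V(w)+\lambda^2)$, the function $\Psi(s)=\int_{B_s}V(Dw)$ satisfies

$$\Psi(s)\le C\big(\Psi(t)-\Psi(s)\big)+\frac C{(t-s)^2}\int_{B_1}V(w)+C\lambda^2.$$

Adding $C\Psi(s)$ to both sides and iterating [13, Lemma 6.1] proves (6).

*Linearization.* Keep this normalization and suppose that $X=X(0,1,A)\le1$. Choose $\ell$ so that $w$ has mean zero. Poincaré's inequality gives $\|w\|_{L^1(B_1)}\le C\sqrt X$.

Let $\mathbb A=D^2f(A)$. The one-sided derivative of $f$ satisfies

$$f'(A+Z;W)\le(Df(A)+\mathbb AZ)\cdot W+CV(Z)|W|.$$

This follows from Taylor's formula for $|Z|\le\delta$, and from the Lipschitz bound otherwise. Compare $u$ with $u\pm s\varphi$, where $\varphi\in C_c^\infty(B_1;\mathbb R^N)$, and let $s\to0^+$. Since the singular part of $Dw$ has mass at most $X$, we find

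$$\Big|\int\mathbb A\nabla\varphi\cdot dDw\Big|\le CX\|\nabla\varphi\|_{L^\infty}+\lambda\|\varphi\|_{L^1}.$$

By the Hahn-Banach theorem, $\operatorname{div}(\mathbb ADw)=\operatorname{div}m+\gamma$ in $B_1$, where $m$ is a measure of mass at most $CX$ and $|\gamma|\le\lambda$.

The elliptic operator $\operatorname{div}(\mathbb A\nabla\,\cdot)$ has a fundamental matrix $\Gamma$ with $\|\Gamma\|_{L^1(B_2)}\le C$ and $|\nabla\Gamma(y)|\le C|y|^{1-d}$ [19, Ch. 6]. Let $p=1+1/d$, so that $\nabla\Gamma\in L^p(B_2)$. Convolving $m$ with $\nabla\Gamma$ and $\gamma$ with $\Gamma$, we can write $w=h+w_1+w_2$ in $B_1$, with

$$\operatorname{div}(\mathbb A\nabla h)=0,\qquad\|w_1\|_{L^p}\le CX,\qquad\|w_2\|_{L^\infty}\le C\lambda.$$

The interior estimates for $h$ give

$$\sup_{B_{1/2}}\big(|\nabla h|+|\nabla^2h|\big)\le C\|h\|_{L^1(B_1)}\le C(\sqrt X+\lambda).$$

Put $A'=A+\nabla h(0)$, and suppose that $|A'-A_0|\le\delta$. For $\tau\le1/4$, apply (6) on $B_{2\tau}$ to the affine map $\ell(y)+h(0)+\nabla h(0)y$. Use $V(Z)\le|Z|^p$ for $w_1$, and $V(Z)\le|Z|^2$ for the other terms. In the original variables, with $X=X(x,r,A)$, the result is

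$$X(x,\tau r,A')\le C\tau^2X+C_\tau\big(X^p+(\Lambda r)^2\big),\qquad|A'-A|\le C(\sqrt X+\Lambda r).\tag{7}$$

*Iteration.* Fix $\alpha\in(0,1)$. Choose $\tau$ with $(1+C)\tau^2\le\tau^{2\alpha}/4$, and set

$$\mathcal X(x,r,A)=X(x,r,A)+(1+2C_\tau\tau^{-2\alpha})(\Lambda r)^2.$$

Because $p>1$, (7) gives $\mathcal X(x,\tau r,A')\le\tau^{2\alpha}\mathcal X(x,r,A)$ whenever the right side is small.

Suppose that $\mathcal X_0=\mathcal X(x,r,A_0)$ is sufficiently small. Induction produces matrices $A_j$ with

$$\mathcal X(x,\tau^jr,A_j)\le\tau^{2\alpha j}\mathcal X_0,\qquad|A_{j+1}-A_j|\le C\tau^{\alpha j}\sqrt{\mathcal X_0}.$$

The second bound keeps every $A_j$ within $\delta$ of $A_0$, so the induction continues. Consequently

$$|Du-A_j|(B_{\tau^jr}(x))\le C(\tau^jr)^d\,\tau^{\alpha j}.$$

If this holds for all $x$ in an open set, then $Du$ has no singular part there, and Campanato's criterion gives $\nabla u\in C^{0,\alpha}_{\rm loc}$. Finally, (6) on $B_R(x_0)$ bounds $\mathcal X(x,R/4,A_0)$ for all $x\in B_{R/4}(x_0)$. We have proved the following.

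**Theorem 1.** *Assume (H1) and (H2), and let $0<\alpha<1$. There is $\varepsilon_0>0$ with the following property. Let $u$ be a $\Lambda$-minimizer of $f$ in $U$, let $B_R(x_0)\Subset U$, and suppose that an affine map $\ell$ with gradient $A_0$ satisfies*

$$\Lambda R+R^{-d-1}\int_{B_R(x_0)}|u-\ell|\,dx\le\varepsilon_0.\tag{8}$$

*Then $u\in C^{1,\alpha}_{\rm loc}(B_{R/4}(x_0))$.*

### 3.4 Application to segmentation

Let $u$ solve (1) and let $x\in M(u)$. Let $\mathcal I$ be the set of phases present at $x$, and put $a_i=\nabla u_i(x)$. By Section 3.1, the other phases vanish in a ball around $x$. In this ball, up to a constant, $u$ takes values in

$$H_{\mathcal I}=\{b\in H_0:b_i=0\text{ for }i\notin\mathcal I\}.$$

By (3), it is a $\Lambda$-minimizer of the norm $f(Z)=\sum_{i\in\mathcal I}|Z_i|$ on $H_{\mathcal I}\otimes\mathbb R^d$. This norm is analytic near $A_0=\nabla u(x)$, and

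$$D^2f(A_0)[b\otimes\xi,b\otimes\xi]=\sum_{i\in\mathcal I}\frac{b_i^2}{|a_i|}\Big(|\xi|^2-\frac{(\xi\cdot a_i)^2}{|a_i|^2}\Big).$$

A nonzero $b\in H_{\mathcal I}$ has at least two nonzero entries, while a nonzero $\xi$ is parallel to at most one $a_i$. Hence (H2) holds. In other words, the constraint $\sum_iu_i=1$ couples the degenerate equations of the separate phases into an elliptic system.

Approximate differentiability gives (8) for small $R$, so $u$ is $C^{1,\alpha}$ near $x$. Pairwise independence persists nearby, and therefore $M(u)$ is open. A nonnegative function with nonzero gradient is positive, so $u_i>0$ near $x$ for $i\in\mathcal I$. We may thus vary $u$ freely in $H_{\mathcal I}$, which gives

$$\operatorname{div}\frac{\nabla u_i}{|\nabla u_i|}-\operatorname{div}\frac{\nabla u_j}{|\nabla u_j|}=g_i-g_j\qquad(i,j\in\mathcal I).\tag{9}$$

A $C^{1,\alpha}$ weak solution of a strongly elliptic quasilinear system is smooth if the system is smooth, and analytic if the system is analytic [19, Ch. 6]. This applies to (9).

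Lastly, suppose that $u$ satisfies (2). We have $|Du_i|\le\int|D\chi_i^t|\,d\mathbb P$ as measures, and (2) forces equality. The fields $\nu_i=\nabla u_i/|\nabla u_i|$, $i\in\mathcal I$, are continuous on a small closed ball $\overline B$ around $x$, and

$$\int\!\!\int_B\big(d|D\chi_i^t|-\nu_i\cdot dD\chi_i^t\big)\,d\mathbb P=0.$$

So for almost every $t$ we have $D\chi_i^t=\nu_i|D\chi_i^t|$ in $B$ for $i\in\mathcal I$, and $\chi_i^t=0$ in $B$ for $i\notin\mathcal I$. At $\mathcal H^{d-1}$-almost every interface point, two phases meet with opposite normals [3, Thm. 4.17]. Since $\nu_i\ne-\nu_j$, the partition $\chi^t$ has no interface in $B$. Then $u$ is constant in $B$, a contradiction.

The next theorem collects these conclusions.

**Theorem 2.** *Let $u$ solve (1), with $g$ bounded and any number of phases. Then $M(u)$ is open and $u\in C^{1,\alpha}_{\rm loc}(M(u))$ for every $\alpha<1$. Near a mixing point, the absent phases vanish and the present ones satisfy (9). On any open subset of $M(u)$ where $g$ is smooth, or analytic, so is $u$. If $M(u)\ne\emptyset$, then $u$ has no coarea formula.*

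## 4 The three-phase case

We now prove the converse of the last statement for $k=2$. Throughout this section, $u$ solves (1) and $M(u)=\emptyset$. We split $Du$ into three diffuse interfaces, show that they have no boundary, and construct the partitions. Simple connectivity is needed only in the last step.

### 4.1 Interfaces and dual variables

As in [9], introduce the cumulative functions

$$\phi_0=1,\qquad\phi_1=u_1+u_2,\qquad\phi_2=u_2,\qquad\phi_3=0,$$

so that $u_i=\phi_i-\phi_{i+1}$. The absolutely continuous part of $Du$ has rank at most one because $M(u)=\emptyset$. The singular part of any $BV$ derivative has rank one by Alberti's theorem [2]. Thus $D\phi_i=b_i\nu|Du|$, with scalar functions $b_i$ and one unit vector field $\nu$. Define

$$\sigma_i=\big(b_i-\operatorname{median}(b_0,b_1,b_2)\big)\,\nu\,|Du|,\qquad i=0,1,2.$$

We read the indices of $\sigma_i$ modulo three, and think of $\sigma_i$ as the interface between phases $i-1$ and $i$. Then

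$$\sigma_i=\sigma_0+D\phi_i,\qquad Du_i=\sigma_i-\sigma_{i+1},\qquad\sum_i|Du_i|=2\sum_i|\sigma_i|.\tag{10}$$

The last identity holds because both sides have density $2(\max b_i-\min b_i)$ with respect to $|Du|$.

Next we construct dual variables, in the manner of Anzellotti [4]. Let $\tilde u=u-(1,1,1)/3$. By (3) and the subdifferential sum rule in $L^2(\Omega;H_0)$, the functional $J$ has a subgradient $\zeta$ at $\tilde u$ with $|\zeta|\le\Lambda$. By homogeneity, $\int\zeta\cdot v\le J(v)$ for all $v$, with equality at $\tilde u$. The Hahn-Banach theorem gives vector fields $q_i$ with $|q_i|\le1$ and

$$\int\zeta\cdot v=\sum_i\int q_i\cdot\nabla v_i\qquad\text{for }v\in W^{1,1}\cap L^2(\Omega;H_0).\tag{11}$$

Put $z_i=(q_i-q_{i-1})/2$, with indices modulo three. Then

$$|z_i|\le1,\qquad|\operatorname{div}z_i|\le\Lambda,\qquad\sum_iz_i=0,\qquad\sum_i(1-|z_i|)\ge\kappa:=3-\tfrac{3\sqrt3}2>0.\tag{12}$$

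The divergence bound follows from (11) with $v$ parallel to $e_i-e_{i-1}$. The last bound follows from $\sum_i|q_i-q_{i-1}|^2\le3\sum_i|q_i|^2\le9$.

Fix a radial mollifier $\rho$, positive exactly on $B_1$, and let $\rho_t=t^{-d}\rho(\cdot/t)$. Write $\sigma_i=n_i|\sigma_i|$, where $n_i$ is a Borel unit vector field. For $\eta\in C_c^\infty(\Omega;[0,1])$ and small $t$, define

$$R_i(t)=\int\eta\,\big(1-n_i\cdot(z_i*\rho_t)\big)\,d|\sigma_i|\ge0.$$

We claim that $R_i(t)\to0$ as $t\to0$. Take smooth $H_0$-valued maps $v^n\to\tilde u$ in $L^2$ with $J(v^n)\to J(u)$. By (11), the nonnegative functions $|\nabla v_i^n|-q_i\cdot\nabla v_i^n$ tend to zero in $L^1$. Testing (11) with $\eta v^n$ and passing to the limit therefore gives

$$\sum_i\int\eta\,d|Du_i|=\int\eta\,\zeta\cdot\tilde u-\sum_i\int\tilde u_i\,q_i\cdot\nabla\eta.$$

Testing (11) with $(\eta\tilde u)*\rho_t$ shows that the right side is the limit of

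$$\sum_i\int\eta\,(q_i*\rho_t)\cdot dDu_i=2\sum_i\int\eta\,(z_i*\rho_t)\cdot d\sigma_i.$$

The claim now follows from (10).

We will also use the oscillation

$$o_i^t(x)=\int\rho_t(x-y)\,|z_i(y)-n_i(x)|\,dy\le2.$$

Jensen's inequality gives $(o_i^t)^2\le2(1-n_i\cdot(z_i*\rho_t))$. Hence

$$o_i^t\to0\quad\text{in }L^2_{\rm loc}(|\sigma_i|).\tag{13}$$

### 4.2 The interfaces have no boundary

For an antisymmetric matrix field $\omega$, put $(\operatorname{Div}\omega)_a=\sum_b\partial_b\omega_{ab}$. Define a distribution $\mu$ on antisymmetric test fields by

$$\langle\mu,\omega\rangle=\int\operatorname{Div}\omega\cdot d\sigma_i.$$

Up to a constant factor, $\mu$ is the curl of $\sigma_i$. By (10), it does not depend on $i$. We will show that $\mu=0$ by estimating $R_i(t)$ from both sides.

*Lower bound.* Let $U$ be open, with $\eta=1$ near $\overline U$. Since $|\nabla\rho_{t/2}|\le Ct^{-1}\rho_t$, we have $|\mu*\rho_{t/2}|\le Ct^{-1}|\sigma_i|*\rho_t$. Also $1-n_i\cdot(z_i*\rho_t)\ge(1-|z_i|)*\rho_t$. For small $t$, Fubini's theorem gives

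$$S_i(t):=\int_U(1-|z_i|)\,|\mu*\rho_{t/2}|\,dx\le\frac CtR_i(t),\tag{14}$$

where $C$ depends only on $d$ and $\rho$. By (12),

$$\kappa\int_U|\mu*\rho_{t/2}|\,dx\le\sum_iS_i(t).\tag{15}$$

*Upper bound.* Let $L(y)=y\rho(y)$ and $L^t=t^{-d}L(\cdot/t)$. Then $\partial_t\rho_t=-\operatorname{div}L^t$. Define antisymmetric fields by

$$(\omega_i^t)_{ab}=L_b^t*(z_i)_a-L_a^t*(z_i)_b.$$

Since $\int L=0$ and $|L|\le\rho$, we have $|\omega_i^t|\le Co_i^t$. Moreover,

$$\sum_i\omega_i^t=0,\qquad-\partial_t(z_i*\rho_t)=\operatorname{Div}\omega_i^t+L^t*\operatorname{div}z_i.$$

Differentiate $R_i$ and use $\eta\operatorname{Div}\omega=\operatorname{Div}(\eta\omega)-\omega\nabla\eta$. The term containing $\nabla\eta$ tends to zero by (13). Thus, as $t\to0$,

$$R_i'(t)\le\langle\mu,\eta\omega_i^t\rangle+\Lambda\int\eta\,d|\sigma_i|+o(1).\tag{16}$$

When we sum (16) over $i$, the terms containing $\mu$ cancel. Since $R_i(0^+)=0$, we get $\sum_iR_i(t)=O(t)$. By (14) and (15), $\mu*\rho_{t/2}$ is bounded in $L^1(U)$. As $U\Subset\Omega$ is arbitrary, $\mu$ is a Radon measure.

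*Localization.* Suppose that $\mu\ne0$. Take the Lebesgue decomposition of $|\mu|$ with respect to each $|\sigma_i|$. By inner regularity, there are a compact set $K$ with $|\mu|(K)>0$ and a possibly empty set $\mathcal S\subset\{0,1,2\}$ such that

$$|\mu|\ll|\sigma_i|\text{ on }K\quad(i\in\mathcal S),\qquad|\sigma_i|(K)=0\quad(i\notin\mathcal S).$$

Given $\varepsilon>0$, choose an open set $G$ with $K\subset G\Subset\Omega$ and

$$|\mu|(G\setminus K)+\sum_{i\notin\mathcal S}|\sigma_i|(G)<\varepsilon.$$

Choose $U$ and $\eta$ as above, with $K\subset U$ and $\eta$ supported in $G$.

For $i\in\mathcal S$, (13) implies that $o_i^t\to0$ in $|\mu|$-measure on $K$. Hence

$$\limsup_{t\to0}\int_Go_i^t\,d|\mu|\le2\varepsilon.\tag{17}$$

Since $1-|z_i(y)|\le|z_i(y)-n_i(x)|$, we have $S_i(t)\le\int_Go_i^{t/2}\,d|\mu|$ for small $t$. Thus $\limsup S_i(t)\le2\varepsilon$ for $i\in\mathcal S$.

For the remaining indices, sum (16) and use $\sum_{i\notin\mathcal S}\omega_i^t=-\sum_{i\in\mathcal S}\omega_i^t$. By (17) and the choice of $G$,

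$$\limsup_{t\to0}\sum_{i\notin\mathcal S}R_i'(t)\le(C+\Lambda)\varepsilon.$$

Integrating in $t$ and using (14) gives $\limsup\sum_{i\notin\mathcal S}S_i(t)\le C(1+\Lambda)\varepsilon$. Now (15) and lower semicontinuity yield

$$\kappa|\mu|(K)\le C(1+\Lambda)\varepsilon,$$

with $C$ depending only on $d$ and $\rho$. This is impossible for small $\varepsilon$. Therefore

$$\operatorname{curl}\sigma_0=0\quad\text{in }\Omega.\tag{18}$$

### 4.3 Thresholding at a moving level

Assume now that $\Omega$ is simply connected. By (18), $\sigma_0=D\theta$ for some $\theta\in BV_{\rm loc}(\Omega)$, and then $\sigma_i=D(\phi_i+\theta)$. For $t\in(0,1)$, define

$$N_i^t=\lfloor\phi_i+\theta-t\rfloor,\qquad\chi_i^t=N_i^t-N_{i+1}^t.\tag{19}$$

When $\theta=0$, this is the thresholding of [9]. In general the threshold moves with $x$ and is read modulo one. Encoding phases by the sheets of a covering in this way is a classical device; see [7].

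The functions $\chi_0^t,\chi_1^t,\chi_2^t$ are nonnegative integers with sum $N_0^t-N_3^t=1$. Since $\int_0^1\lfloor s-t\rfloor\,dt=s-1$, their averages are $u_0,u_1,u_2$. The scalar coarea formula gives $\int_0^1|DN_i^t|(\Omega)\,dt=|\sigma_i|(\Omega)$. Thus $\chi^t$ is a partition for almost every $t$, and by (10),

$$\int_0^1J(\chi^t)\,dt\le2\sum_{i=0}^2|\sigma_i|(\Omega)=J(u).$$

The reverse inequality follows from convexity, so (2) holds. Together with Theorem 2, this answers our question for three phases.

**Theorem 3.** *Let $k=2$, let $\Omega$ be simply connected, and let $u$ solve (1) with $g$ bounded. Exactly one of the following holds.*

1. *$M(u)=\emptyset$. Then $u$ has a coarea formula, and for a suitable $\theta$ almost every partition (19) is optimal.*
2. *$M(u)$ is a nonempty open set on which $u$ is a $C^{1,\alpha}_{\rm loc}$ submersion into the interior of $\Delta$, for every $\alpha<1$. Then $u$ has no coarea formula.*

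*If the relaxation is not exact, every minimizer is of the second kind. Every minimizer whose values lie in a subset of $\Delta$ of zero area is of the first kind.*

The last statement holds because the preimage of a null set under a $C^1$ submersion is null. It covers all minimizers with finitely many values, and all minimizers whose values lie on a rectifiable curve.

## 5 Discussion

### 5.1 The triple junction

Let $d=k=2$ and let $\Omega$ be simply connected. Suppose that an optimal partition has an interior triple junction, where three $C^1$ arcs meet and separate the three phases. For this partition, $\sigma_0$ is the unit normal times arc length on the interface between phases $2$ and $0$. That interface ends at the junction, so $\operatorname{curl}\sigma_0$ has an atom there. By (18), the partition cannot solve (1).

The relaxation is therefore not exact, and Theorem 3 shows that every minimizer is a local diffeomorphism on some open set. Continuous blending, as seen numerically in [10], is thus a feature of the continuum problem. The blending pattern is also rigid.

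**Proposition 4.** *Let $k=2$, and let $u$ and $v$ solve (1). On each component of $M(u)$, we have $v=cu+b$ for constants $c\ge0$ and $b\in\mathbb R^3$.*

*Proof.* Let $x\in M(u)$, and choose a ball around $x$ on which $u$ satisfies (8) strictly. For small $s>0$, the minimizer $u+s(v-u)$ also satisfies (8). Hence $v$ is $C^1$ near $x$.

Since $(u+v)/2$ is a minimizer, equality holds in the triangle inequality for each phase. Thus $\nabla v_i=c_i(x)\nabla u_i$ with $c_i\ge0$. Up to scaling, the only linear relation among the $\nabla u_i$ is that they sum to zero, so $c_0=c_1=c_2$. Take local coordinates beginning with $u_1,u_2$. Then $v_1$ depends only on $u_1$, $v_2$ depends only on $u_2$, and their derivatives agree. These derivatives must be constant. □

### 5.2 Connection with vectorial total variation

Theorem 1 also applies to the Frobenius norm. This is the regularizer in the relaxation of [16] and in the color denoising model [8]

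$$\min_u\ |Du|(\Omega)+\frac\beta2\int_\Omega|u-I|^2\,dx,\qquad I\in L^\infty(\Omega;\mathbb R^N),\quad\beta>0.\tag{20}$$

**Proposition 5.** *Let $u$ solve (20), or solve (1) with $J(u)$ replaced by $|Du|(\Omega)$. The approximate differentiability points at which $\nabla u$ has rank at least two form an open set. On it, $u\in C^{1,\alpha}_{\rm loc}$ for every $\alpha<1$.*

*Proof.* Euclidean projection onto a convex set does not increase $|Du|(\Omega)$. In the segmentation problem, we project competitors onto $\Delta$, as in (3). In (20), we project onto the ball of radius $\|I\|_{L^\infty}$. This ball contains the values of $u$, and the fidelity integrand is Lipschitz on it. In both cases $u$ is a $\Lambda'$-minimizer of $f(Z)=|Z|$ for some $\Lambda'$. For unit vectors $b$ and $\xi$,

$$D^2f(A)[b\otimes\xi,b\otimes\xi]=\frac{|A|^2-(b\cdot A\xi)^2}{|A|^3}.$$

If $A$ has rank at least two, its operator norm is smaller than $|A|$. So (H2) holds and Theorem 1 applies. □

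The rank condition matters. For a gray-scale image on a square that is an increasing function of one coordinate, the solution of (20) is a truncation of the image. It need not be $C^1$ near a point where its gradient is nonzero.

### 5.3 The role of the assumptions

The local regularity argument cannot allow parallel gradients. Let $A$ have nonzero rows $a_i$ with sum zero, and let $a_0$ and $a_1$ be parallel to a unit vector $\nu$. With $c$ in the interior of $\Delta$, consider near the origin

$$u(x)=c+Ax+s(\nu\cdot x)(e_0-e_1),$$

where $s$ has a small Lipschitz constant and $s(0)=s'(0)=0$. The fields $\nabla u_i/|\nabla u_i|$ are constant, so $u$ minimizes $J$ under compactly supported perturbations. Yet $s$ need not be $C^1$ in any neighborhood of zero.

The topological assumption in Theorem 3 cannot simply be dropped, because a hole permits the frustrated cycle familiar from discrete labeling. Divide a planar annulus into three sectors $\Omega_0,\Omega_1,\Omega_2$. Choose a smooth angular field $q_i$ that equals the outer normal of $\Omega_i$ on its two radial sides and has $|q_i|<1$ elsewhere. With $g_i=\operatorname{div}q_i+1_{\Omega_i}$,

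$$F(v)=\sum_i\int_\Omega\big(d|Dv_i|-q_i\cdot dDv_i\big)+\sum_i\int_{\Omega_i}v_i\,dx\ge0.$$

Equality forces $v_i$ to vanish on $\Omega_i$ and to equal a constant $c_i$ elsewhere. The constraint then gives $c_i+c_j=1$ for all $i\ne j$. So the unique minimizer has $c_0=c_1=c_2=1/2$. It has no mixing points, and the relaxation is not exact.

## 6 Conclusion

For bounded data, minimizers of the simplex relaxation solve an elliptic system near their mixing points and are regular there. For three phases on a simply connected domain, these points are the only obstruction to a coarea formula. Either thresholding at a moving level produces optimal partitions, or the minimizer blends all three phases differentiably on an open set.

We have not characterized the minimizers with a coarea formula for four or more phases. The regularity of the boundary of the mixing set also remains open.
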